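# How Many Random Trees Does Distribution Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The scalable version of DistBART samples $T$ trees from the BART prior, records the mass that each group's distribution gives to each leaf, and regresses the outcome on these masses. We determine the approximation error of this scheme, up to constants that do not depend on the number of covariates $P$. Suppose that the regression function is a linear functional whose representer is a sum of a fixed number of $\alpha$-Hölder functions of $d$ covariates. Put $n=T/P^d\ge2$ and $\gamma=\min(1,\alpha/d)$. With exact leaf masses and an unrestricted downstream model, the root mean squared error has order $n^{-\gamma}$ in the worst case over representers and populations. No data-independent sampler of axis-aligned trees with the same expected number of leaves has a smaller order. With a linear downstream model, $d\ge2$, and uniformly distributed pooled covariates, the worst-case order is $\{(\log n)^{d-1}/n\}^{\gamma}$. In this setting a nonlinear second layer therefore gains exactly a power of $\log n$ and cannot remove the factor $P^d$, although in ordinary regression it reduces that factor to $P$.

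## 1 Introduction

Consider grouped data with outcomes $Y_i=f_\psi(G_i)+\varepsilon_i$, $i=1,\dots,N$. The distributions $G_i$ on $[0,1]^P$ are drawn from a population $\mathscr G$, and $f_\psi(G)=\int\psi\,dG$. Linero, Murray and Bose (2026) give $\psi$ a Bayesian additive regression trees (BART) prior and call the resulting model DistBART. They prove that a fractional posterior adapts to sparse additive structure in $\psi$.

For large groups they use a different procedure, their Algorithm 2. Trees are sampled once from the prior, and each group is reduced to the vector $\phi(G)$ of its leaf masses. A downstream model, which we call the *head*, is then fitted to these vectors. The head is either linear (lasso or horseshoe) or nonlinear (a second tree ensemble). The nonlinear version performs best in their voting analysis. They give no rate for either version, and no rule for the number of trees.

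A nonlinear head might be expected to need far fewer trees. If each $G$ is a point mass, then the root splits alone locate the point, and the head can build any interaction from them. We show that this advantage almost disappears for general groups. Write $n=T/P^d$ and $\gamma=\min(1,\alpha/d)$, where $d$ is the interaction order and $\alpha$ is the smoothness. The results are as follows.

- For any data-independent collection of $K\ge P^d$ boxes on average, and any head, the worst-case error is at least of order $(P^d/K)^\gamma$. Groups with $2^d$ atoms suffice (Theorem 1).
- Trees from the BART prior attain this bound with a suitable nonlinear head, for every population and with no logarithmic loss. Estimating the masses from $M$ individuals adds a term of order $M^{-1/2}$, which is also sharp (Theorems 1 and 2).
- For linear heads, $d\ge2$, and uniform pooled covariates, the worst-case order is $\{(\log n)^{d-1}/n\}^\gamma$. For Dirichlet process groups we also find the order of the error for each individual $d$-variate representer supported away from the boundary (Theorem 3).

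These statements concern approximation error. The lower bounds apply to fitted models at every $N$, while the upper bounds describe the best head.

## 2 Background

### 2.1 Random Tree Features

A *box* is a product of $P$ subintervals of $[0,1]$. A *dictionary* $\mathcal A$ is a random finite collection of boxes, independent of the data, whose law does not depend on $(\psi,\mathscr G)$. Its features are $\phi(G)=\{G(A)\}_{A\in\mathcal A}$.

Let $G\sim\mathscr G$. Let $\widehat G$ be the empirical distribution of $M$ draws from $G$, with $\widehat G=G$ when $M=\infty$. The errors of the best head and of the best linear head are given by

$$\mathcal E_{\rm any}(\psi,\mathscr G,M)^2=\mathbb E_{\mathcal A}\inf_r\mathbb E\{f_\psi(G)-r(\phi(\widehat G))\}^2=\mathbb E\operatorname{Var}\{f_\psi(G)\mid\mathcal A,\phi(\widehat G)\},$$

$$\mathcal E_{\rm lin}(\psi,\mathscr G)^2=\mathbb E_{\mathcal A}\inf_\beta\mathbb E\{f_\psi(G)-\phi(G)^\top\beta\}^2.$$

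The first infimum is over measurable functions. Both errors are seminorms in $\psi$.

### 2.2 Earlier Work

**Random Features.** The closest result is due to McCartan and Huang (2026). They study ridge regression on random symmetric trees, for ordinary regression in fixed dimension $d$. They show that order $N^{1/3}(\log N)^{1+2(d-1)/3}$ trees can suffice for the minimax rate in a Sobolev space of mixed smoothness. General bounds for iid features and iid information carry a logarithmic oversampling factor (Bach, 2017; Sonnleitner and Ullrich, 2023). Sharp formulas for individual targets are available under concentration assumptions on the features (Dereziński et al., 2020; Defilippis et al., 2024), which we do not impose. Barriers of order $P^d$ are familiar for linear heads (Ghorbani et al., 2021), but arguments about linear spans do not constrain a nonlinear head.

**Discrepancy and Quadrature.** Recovering $\int\psi\,dG$ from the masses of orthants is a quadrature problem for the distribution function of $G$. For monotone functions of one variable, Novak (1992) showed that nonadaptive randomized rules with $m$ nodes have optimal error of order $1/m$. In several variables, linear rules are subject to the logarithmic lower bound of Roth (1954), extended to arbitrary weights by Bykovskii (1985).

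**Leave-One-Out Prediction.** Haussler (1995) bounded the sum of the leave-one-out conditional variances of a binary vector by a VC dimension. Bartlett and Long (1998) carried the underlying one-inclusion method over to real-valued classes. We combine Haussler's inequality with the relation between discrepancy and shattering by convex hulls (see Mendelson, 2011).

## 3 Approximation by Random Trees

Throughout, $1\le d\le P$, $\alpha>0$ and $\gamma=\min(1,\alpha/d)$. Let $\mathcal F_S$ be the set of sums of $S$ functions, each depending on at most $d$ coordinates and having $\alpha$-Hölder norm at most one. Let $\mathfrak U$ be the set of populations whose pooled distribution $\mathbb E\,G$ is uniform on $[0,1]^P$. Theorems 2 and 3 use the tree prior of Chipman et al. (2010), in the following form.

**Assumption 1 (Tree Prior).** The dictionary consists of the leaves of $T$ independent trees. A node at depth $i$ splits with probability $a_0(1+i)^{-b_0}$, where $0<a_0<1$ and $b_0>0$. Its rule is $[x_j\le c]$, with $j$ uniform on $\{1,\dots,P\}$ and $c$ uniform on the $j$th side of the node. Also, $n=T/P^d\ge2$.

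Constants $c,C$ may change from line to line. Unless indicated otherwise, they depend only on $(d,\alpha,a_0,b_0)$.

### 3.1 Unrestricted Heads

The lower bound places no restriction on the depth of the trees or on the dependence between them.

**Theorem 1.** *Let $\mathcal A$ be any dictionary with $\mathbb E|\mathcal A|\le K$, where $K\ge P^d$. There exist $\psi\in\mathcal F_1$ and $\mathscr G\in\mathfrak U$, whose groups have $2^d$ atoms, such that*

$$\mathcal E_{\rm any}(\psi,\mathscr G,M)\ge c\,(P^d/K)^\gamma\qquad\text{for all }1\le M\le\infty.$$

*Another such pair satisfies $\mathcal E_{\rm any}\ge cM^{-1/2}$ for all $M$.*

The hard groups sit on the vertices of a small $d$-dimensional cube. Moving mass from the even vertices to the odd ones changes a $d$-way interaction. It changes no feature unless some box cuts the cube in all $d$ directions.

**Theorem 2.** *Under Assumption 1, for every population $\mathscr G$, every $\psi\in\mathcal F_S$ and every $1\le M\le\infty$,*

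$$\mathcal E_{\rm any}(\psi,\mathscr G,M)\le CS\,(n^{-\gamma}+M^{-1/2}).$$

*When $M<\infty$, a head attaining this bound can be chosen without knowledge of $\mathscr G$.*

The expected number of leaves of a prior tree is a finite constant. For fixed $S$, the two theorems therefore give

$$\sup_{\psi\in\mathcal F_S}\sup_{\mathscr G}\mathcal E_{\rm any}(\psi,\mathscr G,M)\asymp(P^d/T)^\gamma+M^{-1/2},$$

whether $\mathscr G$ ranges over $\mathfrak U$ or over all populations. In this sense the BART prior is an optimal data-independent sampler, up to a constant.

**Remark on Ordinary Regression.** If the groups are point masses, each coordinate receives $\operatorname{Binomial}(T,a_0/P)$ uniform root cuts. These locate it with root mean squared error $O(P/T)$, so $\mathcal E_{\rm any}\le CS(P/T)^{\min(\alpha,1)}$. For $d\ge2$, the factor $P^d$ in Theorem 1 is thus specific to distribution-valued predictors.

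**Remark on the Number of Trees.** For $\alpha\le1$, Linero et al. (2026) quote the rate $(\log N/N)^{\alpha/(2\alpha+d)}$ for the fully Bayesian model. To attain it in mean square, uniformly over $\mathcal F_1$ and $\mathfrak U$, a random feature method needs at least order $P^d(N/\log N)^{d/(2\alpha+d)}$ leaves for large $N$. This holds for every head and every data-independent tree sampler.

### 3.2 Linear Heads

Let $c_k$, $k\in\mathbb N_0^d$, be the tensor products of the orthonormal functions $1,\sqrt2\cos\pi x,\sqrt2\cos2\pi x,\dots$. For $\psi=\sum_k\psi_kc_k\in L_2([0,1]^d)$, viewed as a function of $d$ of the covariates, set

$$\rho=\frac{(\log n)^{d-1}}n,\qquad\langle k\rangle=\prod_{j=1}^d\max(1,|k_j|),\qquad\mathcal R(\psi)=\sum_k\psi_k^2\min\{1,\rho^2\langle k\rangle^2\}.$$

Let $\mathscr D\in\mathfrak U$ be the Dirichlet process with uniform base distribution and concentration one.

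**Theorem 3.** *Suppose that Assumption 1 holds and $d\ge2$.*

1. *For all $\psi\in L_2([0,1]^d)$ and $\mathscr G\in\mathfrak U$, we have $\mathcal E_{\rm lin}(\psi,\mathscr G)^2\le C\mathcal R(\psi)$.*
2. *If $\psi$ also vanishes outside $[\delta,1-\delta]^d$ for some $\delta>0$, then $\mathcal E_{\rm lin}(\psi,\mathscr D)^2\ge c_\delta\mathcal R(\psi)$.*
3. *Over the sparse additive class,*

$$c\rho^\gamma\le\sup_{\psi\in\mathcal F_S}\mathcal E_{\rm lin}(\psi,\mathscr D)\le\sup_{\psi\in\mathcal F_S}\sup_{\mathscr G\in\mathfrak U}\mathcal E_{\rm lin}(\psi,\mathscr G)\le CS\rho^\gamma.$$

The lower bounds allow the head to use every leaf. The main difficulty is that the trees have unbounded depth, and the cutpoints within one tree are dependent and can nearly coincide.

**Remark on a Smooth Example.** Linero et al. (2026) use $\psi(x)=x_1x_2+x_3x_4$ in their simulations. For this function on the unit cube, the proofs show that the worst case over $\mathfrak U$ with exact masses has order $P^2/T$ for unrestricted heads. For linear heads it has order $(P^2/T)\log(T/P^2)$.

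**Remark on Optimized Trees.** Let $P=d\ge2$. A box is a signed sum of $2^d$ orthants, up to a null set. The Roth–Bykovskii bound therefore says that any linear combination of $K\ge2$ boxes is at $L_2$ distance at least $cK^{-1}(\log K)^{(d-1)/2}$ from $x_1\cdots x_d$. For this target and the population $\mathscr D$, random trees with the best nonlinear head thus beat even optimally placed trees with a linear head and a comparable number of leaves.

## 4 Discussion

**Limitations.** Theorem 2 shows how much information the features contain. It does not show that a particular second-layer model extracts this information from $N$ groups. The hard population in Theorem 1 depends on the dictionary's law, and a fixed population of smooth distributions may be much easier. All bounds are in mean square over the dictionary. We also take the covariates as already scaled to $[0,1]$, ignoring the randomness of an empirical percentile transformation.

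**Extensions.** Theorem 1 shows that a method based on boxes can avoid the factor $P^d$ only by using data or prior knowledge to select them. It would be useful to know how few rounds of resampling, with updated splitting probabilities, are enough. Another question is how part 2 of Theorem 3 changes near the boundary, where nested cutpoints accumulate.

## A Proof of Theorem 1

### A.1 Construction of the Population

Let $m$ be a multiple of four, and divide $[0,1)$ into $m$ equal half-open cells. For $z\in[0,1)$, let $z^*=z\pm1/(2m)$ be the corresponding point in the other half of the same cell. The map $z\mapsto z^*$ preserves Lebesgue measure.

Fix a set $u$ of $d$ coordinates and draw $Z$ uniformly from $[0,1)^P$. For $\omega\in\{0,1\}^u$, obtain $Z^\omega$ by replacing $Z_j$ with $Z_j^*$ whenever $\omega_j=1$. Put

$$G=\sum_\omega p_\omega\delta_{Z^\omega},\qquad p\sim\operatorname{Dirichlet}(1,\dots,1)\text{ independently of }Z.$$

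Each $Z^\omega$ is uniform, so this population belongs to $\mathfrak U$. Write $\widehat p$ for the weights of $\widehat G$, and define

$$\sigma_\omega=(-1)^{|\omega|},\qquad\Delta g=\sum_\omega\sigma_\omega g(Z^\omega).$$

The vector $\sigma$ is the usual move that preserves the margins of a contingency table (Diaconis and Sturmfels, 1998). Let $[\widehat p]$ be the class of $\widehat p$ modulo $\mathbb R\sigma$. The following lemma is proved in Section A.4.

**Lemma 1.** *For every $y\in\mathbb R^{2^d}$ and every $M$,*

$$\mathbb E\operatorname{Var}(p^\top y\mid[\widehat p])\ge c(\sigma^\top y)^2,\qquad\mathbb E\operatorname{Var}(p^\top y\mid\widehat p)\ge c(\sigma^\top y)^2/M.$$

### A.2 Control of the Dictionary

Let $\Omega$ be the event that $Z_j\in[1/4,3/4)$ for all $j\in u$. Let $\Lambda$ be the event that $\Delta1_A\ne0$ for some $A\in\mathcal A$. For a box $A=\prod_jI_j$,

$$\Delta1_A=\prod_{j\in u}\{1_{I_j}(Z_j)-1_{I_j}(Z_j^*)\}\prod_{j\notin u}1_{I_j}(Z_j).$$

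Let $J$ be the set of $j$ for which $I_j$ has an endpoint in $[1/4,3/4]$. These intervals have length at most $3/4$. A factor with $j\in u$ is nonzero only if the cell of $Z_j$ contains an endpoint of $I_j$. Hence

$$\Pr(\Omega,\ \Delta1_A\ne0)\le1(u\subset J)\,(2/m)^d(3/4)^{|J|-d}.$$

Since $\binom{|J|}d4^{-d}(3/4)^{|J|-d}\le1$, the sum of these probabilities over $u$ is at most $(8/m)^d$. Sum over the boxes and use $\binom Pd\ge(P/d)^d$. This gives a deterministic $u$ with

$$\Pr(\Omega\cap\Lambda)\le(8d/m)^dK/P^d.\tag{1}$$

If the law of $\mathcal A$ is invariant under permutations of the coordinates, every $u$ satisfies (1). Choose the least $m$ for which the right side is at most $4^{-d}/2$. Then $m^d\asymp K/P^d$.

### A.3 Control of the Error

Revealing $Z$ can only reduce the expected conditional variance. Given $(\mathcal A,Z)$ outside $\Lambda$, the features $\phi(\widehat G)$ are a function of $[\widehat p]$. Lemma 1 with $y_\omega=\psi(Z^\omega)$ gives

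$$\mathcal E_{\rm any}^2\ge c\,\mathbb E\{(\Delta\psi)^2;\ \Omega\setminus\Lambda\}.$$

If $\alpha\ge d$, take $\psi=c_1\prod_{j\in u}x_j$, for which $|\Delta\psi|=c_1(2m)^{-d}$. If $\alpha<d$, take $\psi=c_1m^{-\alpha}\prod_{j\in u}\sin(2\pi mx_j)$, for which $\Delta\psi=2^d\psi(Z)$. A small constant $c_1$ puts $\psi$ in $\mathcal F_1$. In both cases

$$\mathbb E\{(\Delta\psi)^2;\Omega\}\ge4^{-d}\sup(\Delta\psi)^2,\qquad\sup|\Delta\psi|\asymp m^{-d\gamma}.$$

By (1), removing $\Lambda$ loses at most half of this lower bound. Thus $\mathcal E_{\rm any}\ge cm^{-d\gamma}$, which is the first assertion.

For the second assertion, take $m=4$ and $\psi=c_1\prod_{j\in u}x_j$. Reveal both $Z$ and $\widehat p$, and apply the second inequality of Lemma 1. ∎

### A.4 Proof of Lemma 1

Put $D=2^d$ and $\ell=\min_{\sigma_\omega=1}\widehat p_\omega+\min_{\sigma_\omega=-1}\widehat p_\omega$. If $M=\infty$, then given its class, $p$ is uniform on a segment parallel to $\sigma$. The conditional variance is $(\sigma^\top y)^2\ell^2/12$, and $\mathbb E\ell^2>0$.

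Let $M<\infty$, and let $v$ be the variance of a uniformly chosen entry of $y$. By Cauchy–Schwarz, $v\ge(\sigma^\top y)^2/D^2$. Dirichlet conjugacy gives

$$\mathbb E(p_\omega\mid\widehat p)=\frac{M\widehat p_\omega+1}{M+D},\qquad\mathbb E\operatorname{Var}(p^\top y\mid\widehat p)=\frac{Dv}{(D+1)(M+D)}.$$

This proves the second inequality.

The counts $M\widehat p$ are uniform on the nonnegative integer vectors with sum $M$. Given their class, they are therefore uniform on $M\ell+1$ consecutive points with step $\sigma$. By the law of total variance,

$$\mathbb E\operatorname{Var}(p^\top y\mid[\widehat p])\ge(\sigma^\top y)^2\left\{\frac1{D(D+1)(M+D)}+\frac{M^2\,\mathbb E\ell^2}{12(M+D)^2}\right\}.$$

The expression in braces is positive for each $M$. It has a positive limit because $\widehat p\to p$, so its infimum is positive. ∎

## B Proof of Theorem 2

By the seminorm property and the symmetry of the prior, it suffices to treat one component $\psi(x_1,\dots,x_d)$. Let $F$ be the distribution function of the first $d$ coordinates under $\widehat G$. Since

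$$\mathbb E\{f_\psi(G)-f_\psi(\widehat G)\}^2\le\|\psi\|_\infty^2/M,$$

it suffices to predict $f_\psi(\widehat G)$ with error $Cn^{-\gamma}$.

### B.1 Reduction to Orthants

Let $\mu=(\frac12\delta_1+\frac12\operatorname{Uniform}[0,1])^{\otimes d}$, and write $o_\xi(x)=1(x_j\le\xi_j\text{ for all }j\le d)$.

For $u\subset\{1,\dots,d\}$, call a tree *$u$-good* if the first $|u|$ nodes on its leftmost path split on the elements of $u$ in increasing order. This has probability

$$q_u=P^{-|u|}\prod_{i<|u|}a_0(1+i)^{-b_0}\ \ge\ q:=q_{\{1,\dots,d\}}\asymp P^{-d}.$$

Assign each tree an independent, uniformly random subset $u$. If the tree is $u$-good, retain it with probability $q/q_u$. For a retained tree, let $\xi_u$ consist of those $|u|$ cutpoints and let the other entries of $\xi$ equal one.

The number of retained trees is $m\sim\operatorname{Binomial}(T,q)$. Given $m$, the points $\xi_1,\dots,\xi_m$ are iid from $\mu$. Each $o_{\xi_i}$ is a sum of leaf indicators, so the features determine $F(\xi_i)$. The auxiliary randomness can be averaged out of any head by Jensen's inequality.

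In one variable, define $Lh=-2h'$ on $[0,1)$ and $Lh(1)=2h(1)$. In $d$ variables, apply this operator to each coordinate. For smooth $h$, the fundamental theorem of calculus gives

$$h(x)=\int o_\xi(x)\,Lh(\xi)\,\mu(d\xi),\qquad f_h(\widehat G)=\int F\,Lh\,d\mu.\tag{2}$$

We also use the standard smoothing bound for Hölder functions. For each $s\ge1$ there is a smooth $h$ with

$$\|\psi-h\|_\infty\le Cs^{-\gamma},\qquad\|h\|_{C^d}\le Cs^{1-\gamma}.\tag{3}$$

It is obtained by extending $\psi$ to $\mathbb R^d$ and convolving, at bandwidth $s^{-1/d}$, with a smooth compactly supported kernel whose moments of orders $1,\dots,d$ vanish.

### B.2 Construction of the Head

The main ingredient is the following lemma, proved in Section B.3. Its bound does not grow with $m$.

**Lemma 2.** *For every random distribution function $F$ on $[0,1]^d$ and all fixed $\xi_1,\dots,\xi_m$, the variables $V_i=F(\xi_i)$ satisfy*

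$$\sum_{i=1}^m\mathbb E\operatorname{Var}(V_i\mid V_{-i})\le C_d.$$

Condition on $m\ge2$ and put $m_1=\lfloor m/2\rfloor$. Let $\widetilde F(\xi)$ be the conditional mean of $F(\xi)$ given $\{\xi_i,F(\xi_i)\}_{i\le m_1}$. The points are independent of $F$. Lemma 2 and the exchangeability of $m_1+1$ points therefore give

$$\mathbb E\int(F-\widetilde F)^2d\mu\le C_d/(m_1+1).\tag{4}$$

Use $\widetilde F$ as a control variate for the remaining points:

$$r=\int\widetilde F\,Lh\,d\mu+\frac1{m-m_1}\sum_{i>m_1}\{F(\xi_i)-\widetilde F(\xi_i)\}Lh(\xi_i).$$

Given $F$ and the first $m_1$ points, $r$ is unbiased for $f_h(\widehat G)$ by (2). By (4),

$$\mathbb E[\{r-f_h(\widehat G)\}^2\mid m]\le C\|Lh\|_\infty^2/(m+1)^2.$$

For $m\le1$, the same bound holds with $r=0$. Moreover,

$$\mathbb E(m+1)^{-2}\le2\,\mathbb E\{(m+1)(m+2)\}^{-1}\le2(Tq)^{-2}\le Cn^{-2}.$$

Taking $s=n$ in (3) bounds the total error by $Cn^{-\gamma}+Cn^{1-\gamma}/n$, as required.

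It remains to remove the dependence on $\mathscr G$ when $M<\infty$. For fixed points, $V$ then ranges over a finite set. The total squared loss of predictions $\widehat V_i(V_{-i})\in[0,1]$ is convex in the predictions, and its expectation is linear in the law of $V$. Lemma 2 and the minimax theorem give one rule whose total loss is at most $C_d$ for every possible $V$. Averaging over relabelings makes the rule permutation equivariant. Define $\widetilde F(\xi)$ as its prediction at the last of the points $\xi_1,\dots,\xi_{m_1},\xi$. Then (4) holds for every empirical distribution function $F$, and the rest of the proof is unchanged. ∎

### B.3 Proof of Lemma 2

We use two published results.

- **Haussler (1995).** If the support of a random vector $\eta\in\{0,1\}^m$ has VC dimension at most $D$, then $\sum_i\mathbb E\operatorname{Var}(\eta_i\mid\eta_{-i})\le D$.
- **Beck and Fiala (1981).** If each element of a finite set system lies in at most $t$ sets, then the elements can be given signs so that every set has signed sum at most $2t$ in absolute value.

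**Bound on Shattering.** Fix $0<w\le1$. Suppose that $D$ points $\xi_i$ have thresholds $\tau_i$ with the following property: for every $\sigma\in\{\pm1\}^D$, some distribution function $F_\sigma$ satisfies $\sigma_i\{F_\sigma(\xi_i)-\tau_i\}\ge w/2$ for all $i$. Distribution functions are mixtures of point-mass distribution functions, so for every $\sigma$,

$$Dw\le\sum_i\sigma_i(F_\sigma-F_{-\sigma})(\xi_i)\le2\sup_x\Big|\sum_i\sigma_i1(x\le\xi_i)\Big|.$$

Rank the points in each coordinate, breaking ties arbitrarily, and consider products of dyadic intervals of ranks. Each point lies in at most $(2+\log_2D)^d$ of these sets. Each set $\{i:x\le\xi_i\}$ is a disjoint union of at most that many. The Beck–Fiala signs give $Dw\le4(2+\log_2D)^{2d}$, and hence

$$D\le Cw^{-3/2}.\tag{5}$$

**Bound at One Scale.** Let $V_i'$ be a conditionally independent copy of $V_i$ given $V_{-i}$. If $2w<|V_i-V_i'|\le4w$, then $\lfloor V_i/w\rfloor$ and $\lfloor V_i'/w\rfloor$ differ by $2$, $3$ or $4$. The graph joining integers at these distances is a union of six perfect matchings.

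Fix one matching. Encode $\lfloor V_i/w\rfloor$ by the matched pair $Q_i$ containing it and a bit $\eta_i$ indicating the upper member. Encode $V_i'$ in the same way. Conditional independence gives

$$\begin{aligned}\Pr(Q_i=Q_i',\ \eta_i\ne\eta_i')&=2\,\mathbb E\sum_q\Pr(Q_i=q\mid V_{-i})^2\operatorname{Var}(\eta_i\mid V_{-i},Q_i=q)\\&\le2\,\mathbb E\operatorname{Var}(\eta_i\mid V_{-i},Q_i)\\&\le2\,\mathbb E\operatorname{Var}(\eta_i\mid Q,\eta_{-i}).\end{aligned}$$

The last step holds because $(Q,\eta_{-i})$ is a function of $(V_{-i},Q_i)$.

Given $Q=(Q_1,\dots,Q_m)$, the two bins available to each $V_i$ are separated by a gap of at least $w$. Take $\tau_i$ to be the midpoint of this gap. By (5), the conditional support of $\eta$ has VC dimension at most $Cw^{-3/2}$. Apply Haussler's inequality given $Q$, and sum over the six matchings:

$$\sum_i\Pr(2w<|V_i-V_i'|\le4w)\le Cw^{-3/2}.$$

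**Summing over Scales.** Since $|V_i-V_i'|\le1$,

$$\sum_i\mathbb E\operatorname{Var}(V_i\mid V_{-i})=\frac12\sum_i\mathbb E(V_i-V_i')^2\le C\sum_{w=2^{-2},2^{-3},\dots}w^{1/2}\le C_d.\qquad∎$$

## C Proof of Theorem 3

Unmarked norms and inner products are those of Lebesgue $L_2$. Let $e_T(\psi)^2$ be the expected squared distance from $\psi$ to the span of the leaf indicators of $T$ trees.

For $\mathscr G\in\mathfrak U$, Jensen's inequality gives $\mathbb Ef_h(G)^2\le\|h\|^2$. Under $\mathscr D$ we have $\mathbb Ef_h(G)^2=\frac12\|h\|^2+\frac12(\int h)^2$. Consequently,

$$\mathcal E_{\rm lin}(\psi,\mathscr G)\le e_T(\psi)\le\sqrt2\,\mathcal E_{\rm lin}(\psi,\mathscr D),$$

and it suffices to bound $e_T$.

### C.1 The Upper Bounds

We correct the residual one feature at a time. This is a variant of the iterated Monte Carlo arguments of Wasilkowski and Woźniakowski (2007) and Krieg (2019).

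Put $\|h\|_{\rm mix}^2=\sum_k\langle k\rangle^2h_k^2$. Direct calculation in one variable, followed by tensorization, gives

$$|\langle o_\xi,c_k\rangle|\le\langle k\rangle^{-1},\qquad\|Lh\|_{L_2(\mu)}^2\le C_0\|h\|_{\rm mix}^2,\qquad\|h\|_{\rm mix}\le C\|h\|_{C^d}.$$

The first identity in (2) thus extends to all $h$ with $\|h\|_{\rm mix}<\infty$.

Let $D_m(\psi)$ be the expected squared distance from $\psi$ to the span of $m$ iid orthants with corners drawn from $\mu$. Give one more orthant $o_\xi$ the coefficient $Lh(\xi)$. By (2) and a bias–variance decomposition of the projected residual,

$$D_{m+1}(\psi)\le D_m(\psi-h)+C_0\|h\|_{\rm mix}^2\sup_\xi D_m(o_\xi).\tag{6}$$

Define $v(t)=\sum_k(\langle k\rangle^2+t)^{-1}$, $t_0=0$ and $t_{m+1}=t_m+1/\{C_0v(t_m)\}$. We claim that

$$D_m(\psi)\le\sum_k\frac{\psi_k^2}{1+t_m\langle k\rangle^{-2}}\qquad\text{for every }\psi.\tag{7}$$

This is clear for $m=0$. If it holds for $m$, then $\sup_\xi D_m(o_\xi)\le v(t_m)$. Insert (7) into (6) and minimize over each $h_k$, using $\min_y\{(x-y)^2/A+y^2/B\}=x^2/(A+B)$. The result is (7) for $m+1$.

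Write $s_m=(1+t_m)^{1/2}$. The standard count $\#\{k:\langle k\rangle\le J\}\asymp J\log^{d-1}(1+J)$ gives $v(t_m)\le Cs_m^{-1}\log^{d-1}(1+s_m)$. It follows that

$$s_{m+1}\ge s_m+c/\log^{d-1}(1+s_m).$$

Either $s_m\ge m+1$, or all earlier terms are at most $m+1$. In both cases,

$$s_m^{-1}\le C\log^{d-1}(2+m)/(1+m).$$

Now take $m\sim\operatorname{Binomial}(T,q)$ as in Section B.1. Since $\Pr(m<Tq/2)\le e^{-Tq/8}$, we have $\mathbb Es_m^{-2}\le C\rho^2$. The weight on $\psi_k^2$ in (7) is at most $\min(1,\langle k\rangle^2/s_m^2)$. Jensen's inequality then gives $e_T(\psi)^2\le C\mathcal R(\psi)$, which is part 1.

In particular, $e_T(\psi)\le\|\psi-h\|+C\rho\|h\|_{C^d}$. Applying (3) to each component with $s=\max(1,1/\rho)$ proves the upper bound in part 3.

### C.2 The Lower Bounds

Write $\partial=\partial_1\cdots\partial_d$. Let $W$ be the completion of $C_c^\infty((0,1)^d)$ under the norm $\|\partial F\|$. Its elements are continuous and vanish on the boundary. By the Poincaré inequality, this norm also bounds the mixed derivative over any subset of the coordinates.

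For a tree, let $\Gamma_j$ be its set of cutpoints on coordinate $j$. Call $\Gamma=\Gamma_1\times\cdots\times\Gamma_d$ its *grid*, which may be empty. The integral of $\partial F$ over a leaf is a multiple of an alternating sum of values of $F$ at grid points and boundary points. Therefore $\partial F$ is orthogonal to every leaf indicator of the tree whenever $F\in W$ vanishes on $\Gamma$.

The grids $\Gamma^1,\dots,\Gamma^T$ are almost surely disjoint. Fix $0<\delta<1/2$ and $\chi\in W$ supported in $R=[\delta,1-\delta]^d$. Let $F_t\in W$ be the function of least norm that equals $\chi$ on $\Gamma^t$ and vanishes on the other grids. From here on, constants may also depend on $\delta$. The next lemma is proved in Sections C.3–C.5.

**Lemma 3.** *There is a constant $n_0$ such that, for $n\ge n_0$,*

$$T\,\mathbb E\|\partial F_1\|^2\le C(\|\partial\chi\|^2+\rho^{-2}\|\chi\|^2).$$

Let $\psi\in L_2([0,1]^P)$. Let $h$ be its projection onto the span of all leaf indicators, and let $h_{-t}$ be the projection with tree $t$ omitted. The function $\chi-\sum_tF_t$ vanishes on every grid, and $\partial F_t\perp h_{-t}$. Hence

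$$\langle\psi,\partial\chi\rangle=\langle\psi-h,\partial\chi\rangle+\sum_t\langle h-h_{-t},\partial F_t\rangle.$$

By Pythagoras, $\mathbb E\|h-h_{-t}\|^2=e_{T-1}^2-e_T^2$. Taking expectations gives

$$|\langle\psi,\partial\chi\rangle|\le e_T\|\partial\chi\|+\{T(e_{T-1}^2-e_T^2)\}^{1/2}\{T\,\mathbb E\|\partial F_1\|^2\}^{1/2}.$$

Since $e_T$ is nonincreasing, some $T'\in(T,2T]$ has $e_{T'-1}^2-e_{T'}^2\le e_T^2/T$. Applying the last display and Lemma 3 at $T'$ yields

$$|\langle\psi,\partial\chi\rangle|\le Ce_T(\psi)\,(\|\partial\chi\|+\rho^{-1}\|\chi\|).\tag{8}$$

Monotonicity of $e_T$ extends (8) to $2\le n<n_0$.

**Bound for Part 3.** If $\alpha\ge d$, take $\psi=c\,x_1\cdots x_d$ and a fixed nonnegative bump $\chi$. Integration by parts and (8) give $e_T\ge c\rho$.

If $\alpha<d$, fix a nonzero $\theta\in C_c^\infty(1/4,3/4)$ and put

$$\chi=b^{-d}\prod_j\theta(x_j)\sin(bx_j),\qquad\psi=cb^{-\alpha}\partial\chi.$$

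Here $b$ is the maximum of $\rho^{-1/d}$ and a large constant. Then $\psi\in\mathcal F_1$, $\|\partial\chi\|\asymp1$ and $\|\chi\|\le C\rho$. So (8) gives $e_T\ge cb^{-\alpha}\ge c\rho^{\alpha/d}$.

**Bound for Part 2.** Put $w_k=\min(1,\rho^2\langle k\rangle^2)$. Let $\mathcal R^+=\sum w_k\psi_k^2$, where the sum is restricted to $k$ with all entries positive. Define $\chi_0\in W$ by $\partial\chi_0=\sum w_k\psi_kc_k$ over the same $k$. This is a sine series, and Parseval's identity gives

$$\|\partial\chi_0\|^2\le\mathcal R^+,\qquad\rho^{-2}\|\chi_0\|^2\le\mathcal R^+.$$

Multiply $\chi_0$ by a smooth cutoff that equals one near $R$ and is supported in $[\delta/2,1-\delta/2]^d$. The product $\chi$ obeys the same bounds up to constants, and $\langle\psi,\partial\chi\rangle=\mathcal R^+$. Thus (8), applied with $\delta/2$, gives $\mathcal R^+\le Ce_T^2$.

For the remaining frequencies, choose a mean-zero $\vartheta\in L_2[0,1]$ that equals one on $[\delta,1-\delta]$. The support condition gives $\psi_{(0,k')}=\sum_{i\ge1}\vartheta_i\psi_{(i,k')}$. Since $w_{(0,k')}\le w_{(i,k')}$,

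$$w_{(0,k')}\psi_{(0,k')}^2\le\|\vartheta\|^2\sum_{i\ge1}w_{(i,k')}\psi_{(i,k')}^2.$$

Doing this in each coordinate gives $\mathcal R(\psi)\le(1+\|\vartheta\|^2)^d\mathcal R^+$. This proves Theorem 3, given Lemma 3.

### C.3 Control of the Cutpoints

Let $H$ be the depth of a tree. A union bound gives $\Pr(H>i)\le2^i/\{(i+1)!\}^{b_0}$, so all exponential moments of $H$ are finite.

For $a\in\Gamma$, let $g_j(a)$ be the distance from $a_j$ to the nearest other point of $\Gamma_j\cup\{0,1\}$. Put $g(a)=\prod_jg_j(a)\le1$ and $R'=[\delta/2,1-\delta/2]^d$.

**Lemma 4.** *For measurable $\varphi\ge0$ supported in $R'$,*

$$\mathbb E\Big\{4^H\sum_{a\in\Gamma}\varphi(a)g(a)^{-3/4}\Big\}\le CP^{-d}\int\varphi.$$

*Proof.* Condition on the shape of the tree and on its splitting variables. The cutpoint families of different coordinates are then independent. Fix a node $\nu$ that splits on $j$, and let $I$ be its $j$th side.

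Suppose that a point $x$ lies at distances $l,r$ from the ends of an interval. After a uniform cut, let $l',r'$ be the corresponding distances in the piece containing $x$. Integration gives $\mathbb E(l'r')^{-7/8}=8(lr)^{-7/8}$. Iterating along the path to $\nu$, with $l,r$ now referring to $I$, gives

$$\mathbb E\{1(x\in I)(lr)^{-7/8}\}\le8^H\{x(1-x)\}^{-7/8}.\tag{9}$$

Next, condition on the cuts above $\nu$ and on its own cut $x$. For any other node, reveal the remaining $j$-cuts on its path one at a time. Let $w$ be the current distance from $x$ to the other revealed cuts and to $\{0,1\}$. Initially $w=\min(l,r)$.

Each new cut is uniform on an interval whose endpoints either equal $x$ or are at distance at least $w$ from it. For $s<1$, the cut therefore falls within $sw$ of $x$ with probability at most $s$. Each step thus multiplies the expectation of $w^{-3/4}$ by at most four. Summing over at most $2^H$ nodes bounds the conditional expectation of $g_j^{-3/4}$ by $8^H\min(l,r)^{-3/4}$.

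Given $I$, the cut at $\nu$ has density $1(x\in I)/(l+r)$, and

$$(l+r)^{-1}\min(l,r)^{-3/4}\le(lr)^{-7/8}.$$

Use (9) and sum over $\nu$. The intensity of $\Gamma_j$, weighted by $g_j^{-3/4}$, is then at most $128^H\{x(1-x)\}^{-7/8}$.

These intensities multiply over $j$, and their product vanishes unless all $d$ coordinates are used. Given the shape, that event has probability at most $(2^H/P)^d$. Taking expectations proves the lemma. ∎

Let $Z=\bigcup_{t\ge2}\Gamma^t$. By Lemma 4, a grid meets a set $A\subset R'$ with probability at most $CP^{-d}|A|$.

Suppose that $A_1,A_2$ are obtained from a common box in $R'$ by restricting coordinate 1 and coordinate 2, respectively. A grid is a product set, so if it meets both, then it meets their intersection. Considering separately two distinct trees and a single tree gives

$$\Pr(Z\text{ meets }A_1\text{ and }A_2)\le Cn^2|A_1||A_2|+Cn|A_1\cap A_2|.\tag{10}$$

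### C.4 Control of Local Interpolation

For an open box $B\subset R'$ with center $a$, define

$$\operatorname{cap}(B)=\inf\{\|\partial F\|^2:F\in C_c^\infty(B),\ F(a)=1,\ F=0\text{ on }Z\}.$$

Transporting a function from a unit cube to $B$ multiplies $\|\partial F\|^2$ by $1/|B|$. Put $\epsilon=1/(8d)$.

**Lemma 5.** *For every fixed $B$ and every $s>0$,*

$$\Pr\{\operatorname{cap}(B)>s\}\le C(n+|B|^{-1})^2/s^2.\tag{11}$$

*If $Q\subset R'$ is a fixed cube of volume $n^{-1+3\epsilon}$ and $n\ge n_0$, then*

$$\mathbb E\operatorname{cap}(Q)\le Cn/(\log n)^{2(d-1)}.\tag{12}$$

*Proof.* Shrink the first or the second side of $B$ about its center by a factor $\lambda\le1$. If either resulting box avoids $Z$, a scaled bump gives $\operatorname{cap}(B)\le C_1/(\lambda|B|)$. By (10), this fails with probability at most $C\lambda^2(n^2|B|^2+n|B|)$. Taking $\lambda=C_1/(s|B|)$ proves (11) for $s\ge C_1/|B|$. For smaller $s$ the bound is trivial.

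**An Exceptional Event.** Let $Q_1,Q_2$ be the two shrunken copies of $Q$ with $\lambda=n^{-2\epsilon}$. Let $\mathcal B$ be the event that $Z$ meets $Q_1\cap Q_2$, or that one of $\Gamma^2,\dots,\Gamma^T$ has two points in $Q$. In the second case those points have $g(a)\le|Q|^{1/d}$. Lemma 4 gives

$$\Pr(\mathcal B)\le Cn|Q_1\cap Q_2|+Cn|Q|^{1+3/(4d)}=Cn^{-\epsilon}+Cn^{-3\epsilon+18\epsilon^2}\le Cn^{-\epsilon}.$$

Integrating (11) then gives $\mathbb E\{\operatorname{cap}(Q);\mathcal B\}\le Cn\Pr(\mathcal B)^{1/2}\le Cn^{1-\epsilon/2}$.

**Comparison with a Poisson Process.** For each tree, record its grid point in $Q$ if there is exactly one. The recorded point has a sub-probability density bounded by $\tau=CP^{-d}$, and $\tau|Q|\le1/2$ for $n\ge n_0$.

A Poisson process of rate $2\tau$ on $Q$ is nonempty with probability at least $\tau|Q|$. Choosing one of its points uniformly and thinning therefore reproduces the law of the recorded point. Do this independently for each tree. We obtain a homogeneous Poisson process $\mathcal Z$, with rate of order $n$, that contains $Z\cap Q$ outside $\mathcal B$.

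Let $\kappa_i$ be $\operatorname{cap}(Q_i)$ computed with $\mathcal Z\cap(Q_i\setminus Q_{3-i})$ in place of $Z$. Then $\kappa_1$ and $\kappa_2$ are independent, and $\operatorname{cap}(Q)\le\min(\kappa_1,\kappa_2)$ outside $\mathcal B$. We will show that

$$\Pr\{\kappa_i>Csn/(\log n)^{2(d-1)}\}\le2/s\qquad(s\ge1).\tag{13}$$

The corresponding tail for the minimum is $4/s^2$. This is integrable, so (12) follows.

**Proof of (13).** Map $Q_i$ onto $(-1/2,1/2)^d$, regarded as a torus. Adding points increases $\kappa_i$, so we may use the whole Poisson process on this torus. Its mean number of points is $m\asymp n|Q_i|=n^\epsilon$.

Consider the real trigonometric polynomials with frequencies $\langle k\rangle\le J$. This space has dimension $D\asymp J\log^{d-1}J$, and we choose $J\ge2$ so that $sm\le D\le Csm$. Let $\{u_l\}$ be an orthonormal basis of the subspace vanishing at the Poisson points, and put $\Theta(x)=\sum_lu_l(x)^2$.

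We have $\Theta\le D$ everywhere, and $\int(D-\Theta)$ is at most the number of points. Translation invariance gives $\mathbb E\{D-\Theta(0)\}\le m$. Hence $\Theta(0)\ge D/2$ with probability at least $1-2/s$.

On that event, $f=\sum_lu_l(0)u_l/\Theta(0)$ vanishes at the Poisson points and satisfies $f(0)=1$ and $\|f\|^2\le2/D$. Multiply it by a fixed bump $\theta$ supported in the open cube, with $\theta(0)=1$. The frequency restriction gives

$$\|\partial(\theta f)\|^2\le CJ^2/D\le CD/(\log D)^{2(d-1)}\le Csm/(\log n)^{2(d-1)}.$$

Dividing by $|Q_i|$ proves (13). ∎

### C.5 Proof of Lemma 3

Let $\mathcal S$ be the event that $g(a)\ge n^{-3}$ for every $a\in\Gamma^1\cap R$. It depends only on the first tree, which is independent of $Z$.

**Bound on $\mathcal S$.** For $a\in\Gamma^1\cap R$, let $B_a$ be the open box with center $a$ and side lengths $\delta g_j(a)$. These boxes lie in $R'$, are disjoint, and contain no other point of $\Gamma^1$. Adding local interpolants gives

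$$\|\partial F_1\|^2\le\sum_{a\in\Gamma^1\cap R}\chi(a)^2\operatorname{cap}(B_a).$$

Condition on the first tree. If $B_a$ contains the concentric cube $Q$ of volume $n^{-1+3\epsilon}$, use (12).

Otherwise $g(a)\le|Q|^{1/d}/\delta$, which implies $n\le Cn^{1-\epsilon}g(a)^{-3/4}$. On $\mathcal S$ we also have $|B_a|^{-1}\le Cn^{3/4}g(a)^{-3/4}$. By (11), the conditional mean of $\operatorname{cap}(B_a)$ is at most $C(n+|B_a|^{-1})$.

In either case the conditional mean is at most $Cn(\log n)^{-2(d-1)}g(a)^{-3/4}$. Lemma 4 with $\varphi=\chi^2$ now gives

$$T\,\mathbb E\{\|\partial F_1\|^2;\mathcal S\}\le C\,\frac T{P^d}\,\frac n{(\log n)^{2(d-1)}}\|\chi\|^2=C\rho^{-2}\|\chi\|^2.$$

**Bound on $\mathcal S^c$.** Let $H$ be the depth of the first tree. For $j=1,2$, let $\Delta_j$ be the distance from $\Gamma_j^1$ to the $j$th coordinates of $Z\cap R$, capped at one. Put

$$\theta_j(x_j)=\{1-\operatorname{dist}(x_j,\Gamma_j^1)/\Delta_j\}_+.$$

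The function $\theta_j\chi$ equals $\chi$ on $\Gamma^1$ and vanishes on $Z$. Also, $\int(\theta_j')^2\le2^{H+1}/\Delta_j$.

Write $\partial_{-j}$ for the mixed derivative that omits coordinate $j$. Then $\sup_{x_j}|\partial_{-j}\chi|^2\le\int|\partial\chi|^2dx_j$. The product rule, applied for the better of the two values of $j$, gives

$$\|\partial F_1\|^2\le C2^H\|\partial\chi\|^2/\max(\Delta_1,\Delta_2).$$

Given the first tree, (10) shows that $\max(\Delta_1,\Delta_2)<s$ has probability at most $C(n2^Hs)^2$ for $s\le1$. The conditional mean of its reciprocal is therefore at most $Cn2^H$. Lemma 4 also gives $\mathbb E(4^H;\mathcal S^c)\le CP^{-d}n^{-9/4}$. Consequently,

$$T\,\mathbb E\{\|\partial F_1\|^2;\mathcal S^c\}\le CTn\,\mathbb E(4^H;\mathcal S^c)\,\|\partial\chi\|^2\le Cn^{-1/4}\|\partial\chi\|^2.$$

Adding the two bounds proves Lemma 3 and completes the proof of Theorem 3. ∎
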